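# Finding Zeros by Pairing Them with Non-Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoo, Xie, Harms, Bajwa and Calderbank showed that one-step thresholding finds zeros of a sparse vector from noisy linear measurements when the worst-case and average coherence of the measurement matrix are small. Their proof imports a statistical orthogonality bound that rests on two martingale arguments. We give a short proof from first principles. Each non-zero entry is paired with a random zero entry, and swapping within the pairs turns the interference into a sum with independent signs. The proof gives a smaller failure probability under the same hypotheses, and it extends to signals with group structure.

**Keywords:** Zero detection, one-step thresholding, average coherence, symmetrization, sampling without replacement.

## I. Introduction

A radio looking for a free channel does not need to reconstruct the occupied spectrum. It only needs to locate some of the holes. With this motivation, Yoo et al. [1] studied how to find zero entries of a sparse vector $x$ from measurements $y=Ax+w$. Their algorithm keeps the indices at which $A^Hy$ is smallest in magnitude. Their main theorem bounds its probability of error and its false-discovery proportion in terms of two coherence parameters of $A$.

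The difficulty is to control the interference $(A^HA-I)x$. For this, [1] quotes the statistical orthogonality condition (StOC) of Bajwa, Calderbank and Jafarpour [2, Lemmas 3 and 4], which first appeared in [3]. The proof of StOC treats coordinates on and off the support in separate lemmas. Each lemma conditions on a random index, builds a Doob martingale, estimates its increments, and applies a complex form of Azuma's inequality. On the support, the increments require a further case analysis. The group version, due to Bajwa and Mixon [4], uses an Azuma inequality in Banach spaces.

General Hoeffding inequalities for weighted sums of exchangeable variables could be used instead. They have better constants than the one proved here, but their proofs need more machinery. Barber [5] combines a supermartingale with an averaged pseudoinverse identity, and describes an earlier bound of Gan et al. obtained by Stein's method. Lee and Kim [6] solve a variational problem and then apply a hypergeometric martingale bound.

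In this paper we prove the theorem of [1] without quoting any concentration inequality. There are two steps.

1. We fix a row of $A^HA-I$ before drawing the support. Its diagonal entry is zero, so it does not matter whether the row index lands on the support. One estimate covers both halves of StOC.
2. The theorem assumes that zeros outnumber non-zeros, so each non-zero can be given its own random zero as a partner. The centered interference is then exactly the conditional mean of a sum of $k$ differences whose signs can be flipped independently.

What remains is Jensen's inequality, Markov's inequality and $\cosh t\le e^{t^2/2}$.

Swapping within pairs is the double-sample device of Vapnik and Chervonenkis [7]. Tolstikhin, Zhivotovskiy and Blanchard [8] symmetrize equally weighted samples drawn without replacement. The closest work in method is that of Kim, Balakrishnan and Wasserman [9], who combine Jensen's inequality with random swaps to bound permutation statistics, and who also treat linear statistics. We claim neither the device nor the resulting type of tail bound as new. Our contribution is the direct route to the theorem through a fixed row and the pairing identity (A.1).

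Sec. II gives the models and algorithms, and Sec. III states the guarantees. Sec. IV contains two examples that settle how the statement in [1] must be read, and Sec. V concludes. The whole proof of the main theorem is in Appendix A. Appendix B treats groups.

## II. Problem Formulation and Algorithms

### A. Measurement Models

*1) Non-group-structure model.* We observe

$$y=Ax+w,\qquad w\sim\mathcal{CN}(0,\sigma^2I),\tag{II.1}$$

where $A\in\mathbb C^{n\times p}$, $p\ge2$, has unit-norm columns $a_1,\dots,a_p$. Fix arbitrary non-zero numbers $z_1,\dots,z_k\in\mathbb C$. Let $(\pi_1,\dots,\pi_p)$ be a uniformly random permutation of $\{1,\dots,p\}$, independent of $w$. The signal has $x_{\pi_j}=z_j$ for $j\le k$ and is zero elsewhere. We write $\mathcal I=\{\pi_1,\dots,\pi_k\}$ for its support and $\mathcal E=\mathcal I^c$ for its zero-support.

*2) Group-structure model.* Here $A=[A_1\ \cdots\ A_q]$, where $A_i\in\mathbb C^{n\times r}$ and, as in [4], $A_i^HA_i=I$. The signal consists of $q$ blocks $x_i\in\mathbb C^r$. Fixed non-zero vectors $z_1,\dots,z_k\in\mathbb C^r$ are placed by a uniformly random permutation of $\{1,\dots,q\}$, and $\mathcal E$ is the set of zero blocks.

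### B. Zero Detection Algorithms

Both algorithms are from [1]. They take an integer $\theta\ge1$ and break ties arbitrarily.

**Algorithm 1 (ZD-OST).** Compute $s_i=a_i^Hy$ for each $i$. Return the set $\hat{\mathcal E}$ of the $\theta$ indices with smallest $|s_i|$.

**Algorithm 2 (ZD-GroTh).** Compute $s_i=A_i^Hy$ for each $i$. Return the set $\hat{\mathcal E}$ of the $\theta$ indices with smallest $\|s_i\|_2$.

## III. Performance Guarantees

Performance is measured by the false-discovery proportion and the probability of error,

$$\mathsf{FDP}(\hat{\mathcal E})=\frac{|\hat{\mathcal E}\setminus\mathcal E|}{\theta},\qquad \mathrm P_{\mathrm e}=\mathbb P\{\hat{\mathcal E}\cap\mathcal E=\emptyset\}.$$

### A. Performance Guarantees for ZD-OST

Order the non-zero entries so that $|x_{(1)}|\ge\dots\ge|x_{(k)}|=x_{\min}$, and put

$$\mathsf{SNR}=\frac{\|x\|_2^2}{\mathbb E\|w\|_2^2},\qquad \mathsf{SNR}_{\min}=\frac{x_{\min}^2}{\sigma^2},\qquad \mathsf{LAR}_m=\frac{|x_{(m)}|^2}{\|x\|_2^2/k}.$$

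The worst-case and average coherence of $A$ are

$$\mu=\max_{i\ne j}|a_i^Ha_j|,\qquad \nu=\frac1{p-1}\max_i\Big|\sum_{j\ne i}a_i^Ha_j\Big|.$$

Parts 1 and 2 below are Theorem 1 of [1], with its constants. Part 3 is the stronger conclusion that our proof gives.

**Theorem 1.** *Let $\mu=\mu_0/\sqrt{\log p}$ with $\mu_0>0$, and let $\mathsf{SNR}_{\min}>16\log p$. Fix $a>1$, and set $c=16(2+a^{-1})^2$ and*

$$\epsilon_0=\frac{x_{\min}-4\sigma\sqrt{\log p}}{2\|x\|_2},\qquad \alpha=\frac{(\epsilon_0-\sqrt k\,\nu)^2}{c\mu_0^2},\qquad \delta=\sqrt{2/\pi}\,p^{-1}+4p^{1-\alpha}.$$

*Suppose that*

$$k<\min\left\{\Big(\frac{\epsilon_0-\sqrt c\,\mu_0}{\nu}\Big)^2,\ \frac p{1+a}\right\},\tag{III.1}$$

*where the first term is $+\infty$ if $\nu=0$.*

1. *For $\theta=1$, ZD-OST has $\mathrm P_{\mathrm e}\le\delta$.*

2. *Fix $t\in(0,1)$. Let $m$ be the largest index with*
$$\mathsf{LAR}_m\ge\max\left\{\frac{32\,k\log p}{t\,n\,\mathsf{SNR}},\ \frac{800\,\mu^2\log p}{1-t}\right\},$$
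*or $m=0$ if there is none. With probability exceeding $1-\delta$, we have $\mathsf{FDP}(\hat{\mathcal E})\le(k-m)/\theta$ for all $\theta\le p-m$.*

3. *We have $\alpha>1$ if and only if $\epsilon_0>\sqrt c\,\mu_0$. In that case, with probability at least $1-p^{-3}-4p^{1-4\alpha}$,*
$$|\hat{\mathcal E}\setminus\mathcal E|=\max\{0,\ \theta-(p-k)\}\quad\text{for all }\theta\le p.\tag{III.2}$$

*Remarks:* Every set of $\theta$ indices contains at least $\theta-(p-k)$ non-zeros, so the count in (III.2) is the smallest possible. Our statement makes three conventions of [1] explicit. The theorem is false without any one of them.

(i) *The support is random.* This is how the proof in [1] uses StOC, which is a statement about a random permutation. Example 1 shows that a fixed support can fail.

(ii) *The quantity $\epsilon_0$ is the one derived in [1, Appendix A].* It is rewritten there, and in the printed theorem, as $(\sqrt{\mathsf{SNR}_{\min}}-4\sqrt{\log p})/(2\sqrt{\mathsf{SNR}})$. The two expressions agree if $\sigma^2$ denotes the total noise energy $\mathbb E\|w\|_2^2$. Our proof covers that reading too, since it only needs each $a_i^Hw$ to be circular Gaussian with variance at most $\sigma^2$. If instead $\mathbb E\|w\|_2^2=n\sigma^2$, the rewritten expression is too large by a factor $\sqrt n$. Example 2 shows that the theorem fails with that larger value.

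(iii) *Part 2 is stated for $\theta\le p-m$.* For larger $\theta$, no set of size $\theta$ satisfies the bound.

### B. Performance Guarantee for ZD-GroTh

The group coherences are defined with the spectral norm:

$$\mu^g=\max_{i\ne j}\|A_i^HA_j\|_2,\qquad \nu^g=\frac1{q-1}\max_i\Big\|\sum_{j\ne i}A_i^HA_j\Big\|_2.$$

The same pairing gives the following by-product.

**Theorem 2.** *Let $k\le q/2$ and $\mu^g>0$. Put*

$$\rho=\big(\sqrt k\,\nu^g+4\mu^g\sqrt{\log q}\big)\|x\|_2+\sigma\sqrt{4\log q+2r\log2},$$

*and let $m$ be the number of blocks with $\|x_i\|_2\ge2\rho$. With probability at least $1-3/q$, ZD-GroTh has $\mathsf{FDP}(\hat{\mathcal E})\le(k-m)/\theta$ for all $\theta\le q-m$.*

*Remarks:* For $r=1$ this is a guarantee for ZD-OST with no assumption on $x_{\min}$. Theorem 2 is an analogue of the group result [1, Theorem 2], and we do not claim that it implies that result. It does not need the group coherence property, but its noise term is larger by a factor of at most two.

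## IV. Examples

These examples justify Remarks (i) and (ii). They are not used in the proofs.

Let $A$ be block diagonal with $B$ blocks. Each block consists of the $d+1$ unit vectors of a regular simplex in $\mathbb R^d$, which sum to zero and have pairwise inner products $-1/d$. Then

$$n=dB,\qquad p=(d+1)B,\qquad \mu=1/d,\qquad \nu=1/(p-1).$$

Take $a=2$, all $z_j=1$, $\sigma=1/(4d\sqrt{\log p})$ and $\theta=1$. Then $\mathsf{SNR}_{\min}=16d^2\log p$ and $\epsilon_0=(1-1/d)/(2\sqrt k)$. We let $d\to\infty$.

**Example 1 (a fixed support).** Let $B=4$ and let the support be the first block, so that $k=p/4$. We have $\epsilon_0-\sqrt k\,\nu\sim1/(4\sqrt d)$ and $\mu_0=o(1/\sqrt d)$. Hence (III.1) holds for large $d$, and $\delta\to0$. But $Ax=0$, so $\mathrm P_{\mathrm e}=1/4$ by symmetry.

**Example 2 (the factor $\sqrt n$).** Let $B=k=2^{d^2}$ and let the support be random. Then $\mu_0\le1$, $\sqrt k\,\nu\to0$ and $\sqrt n\,\epsilon_0\sim\sqrt d/2$. With $\sqrt n\,\epsilon_0$ in place of $\epsilon_0$, the theorem would apply for large $d$ and give $\mathrm P_{\mathrm e}=O(1/p)$.

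In a block containing $b$ non-zeros, the entries of $A^HAx$ are $(d+1-b)/d$ on the support and $-b/d$ off it. They vanish if the block is full or empty, and otherwise have modulus at least $1/d$. With probability at least $1-p^{-3}$, all $|a_i^Hw|$ are below $1/(2d)$. Let $i^*$ be the almost surely unique minimizer of $|a_i^Hw|$. If the noise bound holds and the block of $i^*$ is full, ZD-OST returns $i^*$ and errs. The support is independent of $w$, so

$$\mathrm P_{\mathrm e}\ge(1-p^{-3})\prod_{j=0}^d\frac{k-j}{p-j}\ge\tfrac12(2d+2)^{-(d+1)}=p^{-o(1)}.$$

This is not $O(1/p)$.

## V. Conclusion

The guarantee for zero detection by thresholding follows from pairing non-zeros with zeros and averaging over swaps. The argument also reproves the StOC bound that [1] takes from [2]. Indeed, Lemma 1 below and a union bound give, for $k\le p/2$ and $\epsilon>\sqrt k\,\nu$,

$$\mathbb P\big\{\|(A^HA-I)x\|_\infty\ge\epsilon\|x\|_2\big\}\le4p\exp\Big(-\frac{(\epsilon-\sqrt k\,\nu)^2}{16\mu^2}\Big).$$

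The constant $16$ replaces $16(2+a^{-1})^2$. The lemma can therefore stand in for the martingale arguments in other analyses that use this bound.

## Appendix A. Proof of Theorem 1

Put $G=A^HA-I$, so that $s=x+Gx+A^Hw$.

**Lemma 1.** *If $k\le p/2$, then for every fixed $i$ and every $u>0$,*

$$\mathbb P\big\{|(Gx)_i|\ge(\sqrt k\,\nu+u)\|x\|_2\big\}\le4e^{-u^2/(16\mu^2)}.$$

*Proof.* Scale so that $\|x\|_2=1$. The entries $g_1,\dots,g_p$ of row $i$ of $G$ satisfy $|g_l|\le\mu$ and $|\sum_lg_l|\le p\nu$. The mean entry $\bar x=p^{-1}\sum_jz_j$ is deterministic, and $|\bar x|\le\sqrt k/p$. So $(Gx)_i$ differs by at most $\sqrt k\,\nu$ from

$$S=\sum_{l=1}^pg_l(x_l-\bar x).$$

Pair the non-zero position $\pi_j$ with the zero position $\pi_{k+j}$, and set

$$D=\sum_{j=1}^kv_j,\qquad v_j=(g_{\pi_j}-g_{\pi_{k+j}})(z_j-\bar x).$$

Given $\pi_1,\dots,\pi_k$, each $\pi_{k+j}$ is uniform on the $p-k$ points of $\mathcal E$. Also $\sum_j(z_j-\bar x)=(p-k)\bar x$. Therefore

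$$\mathbb E[D\mid\pi_1,\dots,\pi_k]=\sum_{l\in\mathcal I}g_l(x_l-\bar x)-\sum_{l\in\mathcal E}g_l\,\bar x=S.\tag{A.1}$$

Centering does not increase the Euclidean norm, so

$$\sum_j|v_j|^2\le4\mu^2\sum_l|x_l-\bar x|^2\le4\mu^2.\tag{A.2}$$

Swapping $\pi_j$ with $\pi_{k+j}$ preserves the law of $\pi$, negates $v_j$, and fixes the other terms of $D$. Apply Jensen's inequality to (A.1), and then average over all $2^k$ sets of swaps. For real $\lambda$, this gives

$$\mathbb E\,e^{\lambda\operatorname{Re}S}\le\mathbb E\,e^{\lambda\operatorname{Re}D}=\mathbb E\prod_{j=1}^k\cosh(\lambda\operatorname{Re}v_j)\le e^{2\lambda^2\mu^2},$$

where the last step uses $\cosh t\le e^{t^2/2}$ and (A.2). The same bound holds for $\operatorname{Im}S$.

If $|S|\ge u$, then one of the four numbers $\pm\operatorname{Re}S$, $\pm\operatorname{Im}S$ is at least $u/\sqrt2$. By Markov's inequality with $|\lambda|=u/(4\sqrt2\,\mu^2)$, each of these events has probability at most $e^{-u^2/(16\mu^2)}$. ∎

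*Proof of Theorem 1.* If $\epsilon_0\le\sqrt c\,\mu_0$, then by (III.1) both $\epsilon_0$ and $\sqrt k\,\nu$ lie in $[0,\sqrt c\,\mu_0]$. Hence $\alpha\le1$ and $\delta>1$, and there is nothing to prove.

Otherwise (III.1) gives $k<p/2$ and $u:=\epsilon_0-\sqrt k\,\nu>\sqrt c\,\mu_0$, so $\alpha>1$. Since $c>64$, we have $u^2/(16\mu^2)=(c/16)\,\alpha\log p>4\alpha\log p$. The variable $|a_i^Hw|^2$ is exponential with mean $\sigma^2$. Together with Lemma 1, this gives for each $i$

$$\mathbb P\{|(Gx)_i|\ge\epsilon_0\|x\|_2\}\le4p^{-4\alpha},\qquad \mathbb P\{|a_i^Hw|\ge2\sigma\sqrt{\log p}\}\le p^{-4}.$$

So, outside an event of probability at most $p^{-3}+4p^{1-4\alpha}<\delta$,

$$|s_i-x_i|<\epsilon_0\|x\|_2+2\sigma\sqrt{\log p}=x_{\min}/2\quad\text{for all }i.$$

Then $|s_i|<x_{\min}/2$ on $\mathcal E$ and $|s_i|>x_{\min}/2$ on $\mathcal I$. Thus ZD-OST selects every zero before any non-zero, which is (III.2). Part 1 is the case $\theta=1$. Part 2 follows because $\max\{0,\theta-(p-k)\}\le k-m$ whenever $m\le k$ and $\theta\le p-m$. ∎

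## Appendix B. Proof of Theorem 2

Following Pinelis [10], we work with the hyperbolic cosine of the norm. For $v,v'\in\mathbb C^r$,

$$\tfrac12\big(\cosh\|v+v'\|_2+\cosh\|v-v'\|_2\big)\le\cosh\|v\|_2\,\cosh\|v'\|_2.\tag{B.1}$$

To see this, note that $f(t)=\cosh\sqrt t$ is convex on $[0,\infty)$, because its power series has positive coefficients. The left side is $\frac12(f(h+b)+f(h-b))$ with $h=\|v\|_2^2+\|v'\|_2^2$ and $b=2\operatorname{Re}v^Hv'$. This is non-decreasing in $|b|$, and it equals the right side at the largest possible value $|b|=2\|v\|_2\|v'\|_2$.

Scale $x$ and $\sigma$ so that $\|x\|_2=1$, and fix $i$. Put $g_l=A_i^HA_l$ for $l\ne i$ and $g_i=0$. Define $\bar x$, $S$, $v_j$ and $D$ as in Lemma 1, with $q$ in place of $p$. These are now vectors in $\mathbb C^r$. The swap symmetry, (A.1) and (A.2) hold as before, with norms in place of moduli and $\mu^g$ in place of $\mu$. Likewise,

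$$\|s_i-x_i\|_2\le\sqrt k\,\nu^g+\|S\|_2+\|A_i^Hw\|_2.$$

Apply Jensen's inequality, and then use (B.1) once for each swap:

$$\mathbb E\cosh(\lambda\|S\|_2)\le\mathbb E\cosh(\lambda\|D\|_2)\le\mathbb E\prod_j\cosh(\lambda\|v_j\|_2)\le e^{2\lambda^2(\mu^g)^2}.$$

Markov's inequality with $\lambda=\sqrt{\log q}/\mu^g$ gives

$$\mathbb P\{\|S\|_2\ge4\mu^g\sqrt{\log q}\}\le2q^{-2}.$$

Since $A_i^Hw\sim\mathcal{CN}(0,\sigma^2I_r)$, we have $\mathbb E\exp(\|A_i^Hw\|_2^2/(2\sigma^2))=2^r$. Hence

$$\mathbb P\big\{\|A_i^Hw\|_2\ge\sigma\sqrt{4\log q+2r\log2}\big\}\le q^{-2}.$$

By a union bound, $\|s_i-x_i\|_2<\rho$ for all $i$ with probability at least $1-3/q$. On this event every zero block has $\|s_i\|_2<\rho$, and each of the $m$ large blocks has $\|s_i\|_2>\rho$. If no large block is selected, there are at most $k-m$ false discoveries. If one is selected, then so are all $q-k$ zero blocks, and the number of false discoveries is $\theta-(q-k)\le k-m$. ∎

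## References

[1] J. Yoo, Y. Xie, A. Harms, W. U. Bajwa, and R. Calderbank, "Finding zeros: Greedy detection of holes," arXiv:1303.2048, 2013.

[2] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," *J. Commun. Netw.*, vol. 12, 2010. arXiv:1006.0719.

[3] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Model selection: Two fundamental measures of coherence and their algorithmic significance," in *Proc. IEEE ISIT*, 2010. arXiv:0911.2746.

[4] W. U. Bajwa and D. G. Mixon, "Group model selection using marginal correlations: The good, the bad and the ugly," arXiv:1210.2440, 2012.

[5] R. F. Barber, "Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables," *Electron. Commun. Probab.*, vol. 29, 2024. arXiv:2404.06457.

[6] S. Lee and I. Kim, "A sharper Hoeffding bound for weighted sums of exchangeable random variables," arXiv:2608.04900, 2026.

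[7] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[8] I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard, "Permutational Rademacher complexity: A new complexity measure for transductive learning," arXiv:1505.02910, 2015.

[9] I. Kim, S. Balakrishnan, and L. Wasserman, "Minimax optimality of permutation tests," *Ann. Statist.*, vol. 50, 2022. arXiv:2003.13208.

[10] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.
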